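\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate,mathtools,amssymb,algorithm,algorithmic,hyperref}

\newcommand{\grad}{\nabla}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ds}{\,\frac{ds}{s}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Acceleration by Memoryless Random Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can gradient descent be accelerated by a learning rate that remembers nothing, not even the iteration count? For quadratic and separable objectives, independent random learning rates are known to do this. We answer the question for the whole class of $L$-smooth, $\mu$-strongly convex objectives, measuring the error by $\E\|x_k-x^*\|^\theta$ for any fixed $\theta\in(0,1)$. The best dimension-free linear rate attainable with i.i.d.\ nonnegative learning rates is $\kappa^{-1}\exp\bigl((\log\kappa)^{1/2+o(1)}\bigr)$, where $\kappa=L/\mu$. The gain over a constant learning rate therefore exceeds every power of $\log\kappa$ and falls short of every power of $\kappa$. The accelerating distributions need $L$ but not $\mu$. In contrast, a continuous homogeneous deterministic one-step method with a fixed number of gradients per step, such as Steffensen method, has rate $O(1/\kappa)$ at best and fails to converge on some smooth strongly convex function. A Steffensen-type rule with a random probe converges on all of them, without tuning.
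\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Consider gradient descent $x_{k+1}=x_k-\eta_kg_k$ with $g_k=\grad f(x_k)$. Here are three learning rates that carry nothing over from one iteration to the next:
\begin{gather*}
\text{constant:}\quad \eta_k=1/L,\qquad\qquad
\text{random:}\quad \eta_0,\eta_1,\dots\ \text{i.i.d.},\\
\text{Steffensen:}\quad \eta_k=\frac{\|g_k\|^2}{[\grad f(x_k+g_k)-g_k]^\tp g_k}.
\end{gather*}
The last was proposed by Zhao, Lai, and Lim \cite{ZLL} as a multivariate form of Steffensen's iteration \cite{Steff}. Its appeal is that it is a \emph{one-step} method with two gradient evaluations and no parameters. They combine it with random sampling of the data, prove linear convergence when the length of an inner loop is chosen according to the condition number, and suggest that the method, like that of Kaczmarz, is at its best when randomized.

This leads to a basic question: what can a one-step method achieve on general convex objectives, and does randomness add anything? We study it with exact gradients, so that any benefit is due to the learning rate alone.

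Let $\F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\R^d$, with $d$ arbitrary. Write $\kappa=L/\mu$ and let $x^*$ denote the minimizer. Fix $\theta\in(0,1)$. A distribution on $[0,\infty)$ \emph{has rate} $r$ if there is a $C<\infty$ such that gradient descent with i.i.d.\ learning rates from this distribution satisfies
\begin{equation}\label{eq:rate}
\E\|x_k-x^*\|^\theta\le Ce^{-rk}\|x_0-x^*\|^\theta\qquad\text{for all }f\in\F_{\mu,L},\ x_0,\ k.
\end{equation}
The distribution and $C$ may depend on $\mu$, $L$, $\theta$. Let $r_\theta(\kappa)$ be the supremum of all rates of all distributions. The best constant learning rate gives a rate of order $1/\kappa$, whereas Nesterov's method \cite{Nesterov}, which has memory, gives order $1/\sqrt\kappa$. Our main result is that
\begin{equation}\label{eq:main}
r_\theta(\kappa)=\frac1\kappa\exp\bigl((\log\kappa)^{1/2+o(1)}\bigr)\qquad\text{as }\kappa\to\infty.
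\end{equation}
In more detail, we prove the following.
\begin{enumerate}[\upshape (i)]
\item For each $\gamma\in(0,1/2)$, an explicit distribution that depends on $L$ but not on $\mu$ has rate $c\kappa^{-1}\exp(\delta(\log\kappa)^\gamma)$, where $c,\delta>0$ depend only on $\gamma$ and $\theta$ (Theorem~\ref{thm:upper}).
\item For each $\varepsilon>0$ and all large $\kappa$, no distribution has a rate above $\kappa^{-1}\exp((\log\kappa)^{1/2+\varepsilon})$ (Theorem~\ref{thm:lower}).
\item A continuous deterministic one-step method with a fixed number of gradient evaluations cannot converge on all smooth strongly convex functions (Proposition~\ref{prop:uni}). If it is also homogeneous, its rate is $O(1/\kappa)$ even when it is tuned to $\mu$ and $L$ (Proposition~\ref{prop:multi}).
\item A randomized Steffensen-type rule with two gradient evaluations and no parameters converges linearly on every smooth strongly convex function (Proposition~\ref{prop:free}).
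\end{enumerate}
The substance of the article is in (i) and (ii). The short results (iii) and (iv) locate the role of randomness.

\subsection*{Background}

Random learning rates were studied on quadratics by Pronzato and Zhigljavsky \cite{PZ} and Kalousek \cite{Kalousek}, who obtained accelerated rates from the arcsine distribution. The closest work to ours is that of Altschuler and Parrilo \cite{APrandom}. They showed that i.i.d.\ inverse arcsine learning rates give an almost sure rate of order $1/\sqrt\kappa$ on \emph{separable} convex functions, and they left general convex functions open. In the separable case the error in each coordinate is a product of scalar factors. For general $f$ the factors are matrices that do not commute, and we know of no earlier acceleration result for i.i.d.\ learning rates in this setting. Formula \eqref{eq:main} determines the possible gain for every fixed fractional moment. It gives no upper bound on almost sure rates.

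If the learning rate may depend on time or on the past, polynomial gains are available. The silver schedule \cite{APsilver} has rate about $\kappa^{-0.786}$; see also \cite{GSW}. Its exponent is optimal among predetermined schedules for smooth convex minimization \cite{JH}, and has recently been improved by adaptive and randomized schedules \cite{Adaptive,Random}. Likewise, a little memory is enough to remove all tuning \cite{MM}.

The negative results in (iii) also have antecedents: the zigzagging of steepest descent and restarted conjugate gradients \cite{Akaike,Forsythe}, the lower bounds of Arjevani and Shamir \cite{AS} for methods whose coefficients ignore the observed gradients, and Wasilkowski's theorem \cite{Was} that stationary root finders using linear information are not globally convergent.

\subsection*{Conventions}

A \emph{deterministic one-step method with $p$ gradient evaluations} maps $x\ne x^*$ to $T_f(x)=y_{p+1}$, where
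\[
y_1=x,\qquad y_{j+1}=x-\sum_{i=1}^j\alpha_{ji}\grad f(y_i),
\]
and each $\alpha_{ji}$ is a fixed function of the Gram matrix of $\grad f(y_1),\dots,\grad f(y_j)$. We set $T_f(x^*)=x^*$. This form prevents a method from storing information in the digits of $x$. The method is \emph{continuous} on a class if $T_f$ is defined and continuous away from $x^*$ for each $f$ in the class. It is \emph{homogeneous} if the $\alpha_{ji}$ are unchanged when the Gram matrix is multiplied by a positive number. The Steffensen and quasi-Steffensen methods of \cite{ZLL} have both properties, with $p=2$.

We write $u_+=\max(u,0)$ and $\E[X;A]=\E[X\mathbf 1_A]$. For a random learning rate $\eta$ we put
\[
q(s)\coloneqq\E\min(\eta/s,1),\qquad s>0.
\]
Note that $q(s)$ is nonincreasing and $sq(s)=\int_0^s\Prob(\eta>u)\,du$ is nondecreasing. Roughly, $1/q(s)$ is the number of iterations needed for the learning rates to add up to $s$.

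\section{One-Step Methods}\label{sec:methods}

We first find the limits of deterministic one-step methods, in one variable and then in several. We then give a randomized method that passes each limit.

\subsection{Deterministic univariate setting}

\begin{proposition}[No deterministic tuning-free method]\label{prop:uni}
Let a deterministic one-step method be continuous on the univariate functions in $\bigcup_{0<\mu\le L}\F_{\mu,L}$. Then it fails to converge to $x^*$ for some such function and some starting point.
\end{proposition}

\begin{proof}
Order the reals by $y\prec y'$ if $|y|<|y'|$ or $y=-y'<0$. Run one step from $y_1=0$, supplying the derivatives $g_j$ as follows. Put $g_1=1$. At a repeated point repeat the answer. At a new point $y_j$ choose $g_j$ with the sign of $y_j$, in such a way that $y_i\prec y_l$ implies $|g_i|<|g_l|$ for all points so far.

For small $\varepsilon>0$ the numbers $|y_j+\varepsilon|$ are ordered by $\prec$, and $y_j+\varepsilon$ has the sign of $g_j$. Hence there is an odd piecewise linear function $f'$, with finitely many slopes, all positive, such that $f'(y_j+\varepsilon)=g_j$ for all $j$. This holds after each answer, so the next point is always defined. We obtain $T_f(\varepsilon)=\varepsilon+y_{p+1}$ with $y_{p+1}$ independent of $\varepsilon$. Thus $|T_f(\varepsilon)|\ge\varepsilon$ if $\varepsilon$ is small enough.

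Here $x^*=0$ and $T_f$ is odd. If $|T_f(x)|=x$ for some $x>0$, then $x$ has period one or two. Otherwise continuity gives $|T_f(x)|>|x|$ for all $x\neq0$.
\end{proof}

\subsection{Deterministic multivariate setting}

Tuning restores convergence, but it does not bring acceleration.

\begin{proposition}[No deterministic acceleration]\label{prop:multi}
Let $\kappa>1$ and let a deterministic one-step method with $p$ gradient evaluations be homogeneous and continuous on $\F_{\mu,L}$. There are a quadratic $f\in\F_{\mu,L}$ on $\R^{p+1}$ and an $x_0\ne x^*$ such that
\[
\|x_k-x^*\|\ge\exp\Bigl(-\frac{2p^2k}{\kappa-1}\Bigr)\|x_0-x^*\|\qquad\text{for all }k.
\]
\end{proposition}

\begin{proof}
Let $\lambda_0,\dots,\lambda_p$ be the extremal points of the degree $p$ Chebyshev polynomial of $[\mu,L]$. By the usual alternation argument, every polynomial $P$ of degree at most $p$ with $P(0)=1$ satisfies
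\[
\max_j|P(\lambda_j)|\ge1\Big/\cosh\Bigl(p\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}\Bigr)\ge\exp\Bigl(-\frac{2p^2}{\kappa-1}\Bigr)\eqqcolon\sigma_*.
\]
Take $f(u)=\frac12\sum_j\lambda_ju_j^2$. Then $T_f(u)_j=P_w(\lambda_j)u_j$ for such a polynomial $P_w$, which depends only on the probability vector $w=(u_j^2/\|u\|^2)_j$. The function $\sigma_j(w)=|P_w(\lambda_j)|$ is continuous wherever $w_j>0$.

Let $\Delta_\varepsilon$ be the set of probability vectors with all entries at least $\varepsilon$. By Brouwer's theorem, some $w\in\Delta_\varepsilon$ is the projection of $w+\sigma(w)$ onto $\Delta_\varepsilon$. This $w$ maximizes $w'\mapsto\sigma(w)^\tp w'$ on $\Delta_\varepsilon$, so $\sigma_j(w)=\max_i\sigma_i(w)\ge\sigma_*$ whenever $w_j>\varepsilon$. Passing to a limit point as $\varepsilon\to0$, we get a $w$ on whose support all $\sigma_j(w)$ have a common value $\bar\sigma\ge\sigma_*$. Start from $(\sqrt{w_j})_j$. Each step preserves $w$ and multiplies the norm by $\bar\sigma$.
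\end{proof}

\subsection{Stochastic multivariate setting}

To pass the first limit, we draw the length of the Steffensen probe at random and use the Steffensen learning rate as an acceptance test. This amounts to a single trial of an Armijo-type line search \cite{Armijo}.

\begin{algorithm}[htbp]
\caption{Steffensen test with a random probe}\label{alg:free}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$, as long as $g_k=\grad f(x_k)\neq0$}
\STATE Sample $j\in\mathbb Z$ with probability proportional to $1/(1+j^2)$ and set $\beta=2^j$.
\STATE Compute $\eta^{\mathsf S}=\beta\|g_k\|^2/[g_k-\grad f(x_k-\beta g_k)]^\tp g_k$.
\STATE Set $x_{k+1}=x_k-\beta g_k$ if $\eta^{\mathsf S}\ge2\beta$, and $x_{k+1}=x_k$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Linear convergence without tuning]\label{prop:free}
For every $f\in\F_{\mu,L}$, Algorithm~\ref{alg:free} satisfies
\[
\E[f(x_k)-f(x^*)]\le\Bigl(1-\frac1{16\kappa(3+|\log_2L|)^2}\Bigr)^k[f(x_0)-f(x^*)].
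\]
\end{proposition}

\begin{proof}
The test says that $\grad f(x_k-\beta g_k)^\tp g_k\ge\|g_k\|^2/2$. By convexity, an accepted step lowers $f$ by at least $\beta\|g_k\|^2/2\ge\beta\mu[f(x_k)-f(x^*)]$. Since $\eta^{\mathsf S}\ge1/L$, the power of two in $(\frac1{4L},\frac1{2L}]$ is always accepted. It is drawn with probability at least $\frac14(3+|\log_2L|)^{-2}$.
\end{proof}

To pass the second limit we need no probe. Given $\gamma\in(0,1/2)$ and $\delta\in(0,1/2]$, define
\[
\omega(s)\coloneqq(8+|\log s|)^{\gamma-1}\quad(s>0),\qquad
\psi(s)\coloneqq\exp\Bigl(\delta\int_1^s\omega(u)\frac{du}u\Bigr)\quad(s\ge1).
\]
The function $\delta\psi'$ is less than one and decreases to zero. We may therefore define a distribution by
\begin{equation}\label{eq:law}
\Prob(\eta>s)=\delta\psi'(s)=\frac{\delta^2\omega(s)\psi(s)}s\quad(s\ge1),\qquad \Prob(\eta=\delta)=1-\Prob(\eta>1).
\end{equation}
For $s\ge1$ it satisfies
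\begin{equation}\label{eq:gain}
sq(s)\ge\delta\psi(s)=\delta\exp\Bigl(\frac\delta\gamma\bigl[(8+\log s)^\gamma-8^\gamma\bigr]\Bigr).
\end{equation}

\begin{algorithm}[htbp]
\caption{Gradient descent with i.i.d.\ learning rates}\label{alg:iid}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE Sample $\eta$ from \eqref{eq:law} and set $x_{k+1}=x_k-(\eta/L)\grad f(x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We compare a step of Algorithm~\ref{alg:iid} with the gradient flow run for the same time. The discrepancy is controlled by the \emph{drop} of $\|\grad f\|^2$ along the flow. We sort this drop by time scale and build a Lyapunov function from the pieces. The essential fact is that the vector of all pieces is a Lipschitz function of $x$ in an $L^2$ norm, with an absolute constant.

\begin{assumption}\label{ass}
The function $f\in\F_{1/\kappa,1}$ is $C^\infty$, and $5/6\le\theta<1$, $0<\gamma<\theta/2$, $0<\delta\le(1-\theta)/2$.
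\end{assumption}

This assumption is in force until Theorem~\ref{thm:upper}. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\theta$.

Given $x$, let $x(\tau)$ solve $\dot x(\tau)=-\grad f(x(\tau))$ with $x(1)=x$. Thus the trajectory begins one unit of time before it reaches $x$. Write $g(\tau)=\grad f(x(\tau))$, $H(\tau)=\grad^2f(x(\tau))$, and $M(\tau)=\|g(\tau)\|^2$. Since $\dot g=-Hg$, the formula
\begin{equation}\label{eq:nu}
d\nu\coloneqq-dM=2g^\tp Hg\,d\tau\ge\frac2\kappa M\,d\tau
\end{equation}
defines a measure on $(0,\infty)$ with an exponentially decaying tail. Put $\varphi(u)=\min(u^{3/2},u^{-1/2})$ and $\varphi_s(\tau)=s\varphi(\tau/s)$, and define
\begin{gather*}
Z_s(x)^2\coloneqq\int\varphi_s^2\,d\nu=\int\min\Bigl(\frac{\tau^3}s,\frac{s^3}\tau\Bigr)d\nu(\tau),\\
V(x)\coloneqq\int_0^\infty\omega(s)Z_s(x)^\theta\ds,\qquad
D(x)\coloneqq\int_0^\infty q(s)\omega(s)Z_s(x)^\theta\ds.
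\end{gather*}
All three vanish at $x^*$, and $Z_s>0$ elsewhere. We will use two monotonicity properties:
\begin{equation}\label{eq:mono}
Z_s^2/s^3\ \text{is nonincreasing in }s,\qquad |d\log\omega/d\log s|\le1/8.
\end{equation}

\begin{lemma}[Continuity]\label{lem:lip}
For all $x,x'\in\R^d$,
\[
\int_0^\infty|Z_s(x)-Z_s(x')|^2\ds\le25\|x-x'\|^2,\qquad |V(x)-V(x')|\le C\|x-x'\|^\theta.
\]
\end{lemma}

\begin{proof}
Let $\partial$ denote the derivative with respect to $x(0)\ne x^*$ in a unit direction, and let $v(\tau)=\partial x(\tau)$. Then $\dot v=-Hv$, so $2\int_0^\infty v^\tp Hv\,d\tau=1$. Integration by parts gives $Z_s^2=\int2\varphi_s\varphi_s'M\,d\tau$. As $\partial M=2g^\tp Hv$ decays exponentially, we may differentiate under the integral. By Cauchy--Schwarz,
\[
2Z_s|\partial Z_s|=4\Bigl|\int\varphi_s\varphi_s'\,g^\tp Hv\,d\tau\Bigr|\le4\Bigl(\frac{Z_s^2}2\Bigr)^{1/2}\Bigl(\int(\varphi_s')^2\,v^\tp Hv\,d\tau\Bigr)^{1/2}.
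\]
Thus $|\partial Z_s|^2\le2\int(\varphi_s')^2v^\tp Hv\,d\tau$. For every $\tau>0$ we have $\int\varphi_s'(\tau)^2\,ds/s=\int\varphi'(u)^2\,du/u=7/3$, and hence $\int|\partial Z_s|^2\,ds/s\le7/3$. Integrating along segments shows that $x(0)\mapsto(Z_s)_{s>0}$ is $\sqrt{7/3}$-Lipschitz into $L^2(ds/s)$. The map $x\mapsto x(0)$ is $e$-Lipschitz by Gr\"onwall's inequality, and $e\sqrt{7/3}<5$. This proves the first claim.

Since $|a^\theta-b^\theta|\le|a-b|^\theta$, H\"older's inequality now gives
\[
\int\omega(s)\bigl|Z_s(x)^\theta-Z_s(x')^\theta\bigr|\ds\le\Bigl(\int\omega(s)^{2/(2-\theta)}\ds\Bigr)^{1-\theta/2}\bigl(5\|x-x'\|\bigr)^\theta.
\]
The integral on the right is finite because $\gamma<\theta/2$. Taking $x'=x^*$ shows that $V$ is finite.
\end{proof}

The last step is the source of the exponent $1/2$ in \eqref{eq:main}.

\begin{lemma}[Decrease along the flow]\label{lem:flow}
$\E V(x(1+\eta))\le V(x)-D(x)/480$.
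\end{lemma}

\begin{proof}
Let $x\ne x^*$ and define
\[
W(s)\coloneqq\omega(s)s^2Z_s^{\theta-2},\qquad
\Gamma(\tau)\coloneqq\int W(s)\varphi(\tau/s)^2\ds=\int W(\tau/u)\varphi(u)^2\frac{du}u,
\]
with $\Gamma(0)=0$. Then $\int\Gamma\,d\nu=V(x)<\infty$. We have $W(s)=\omega(s)s^{3\theta/2-1}(Z_s^2/s^3)^{\theta/2-1}$ and $3\theta/2-1\ge1/4$. So \eqref{eq:mono} shows that $W(s)/s^{1/8}$ is nondecreasing, and therefore so is $\Gamma(\tau)/\tau^{1/8}$. In particular,
\[
\Gamma(\tau)-\Gamma((\tau-\eta)_+)\ge\tfrac18\min(\eta/\tau,1)\Gamma(\tau).
\]
Following the flow translates $\nu$, so $Z_s(x(1+\eta))^2=\int\varphi_s((\tau-\eta)_+)^2d\nu(\tau)$. The tangent inequality for the concave function $u\mapsto u^{\theta/2}$ then yields
\begin{equation}\label{eq:dec}
V(x)-\E V(x(1+\eta))\ge\frac\theta2\,\E\int\bigl[\Gamma(\tau)-\Gamma((\tau-\eta)_+)\bigr]d\nu\ge\frac\theta{16}\int q\,\Gamma\,d\nu.
\end{equation}

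On the other hand,
\[
D(x)=\int\Bigl[\int q(s)W(s)\varphi(\tau/s)^2\ds\Bigr]d\nu(\tau).
\]
In the inner integral, the range $s\ge\tau$ contributes at most $q(\tau)\Gamma(\tau)$. For $s<\tau$ we have $q(s)\varphi(\tau/s)^2=sq(s)/\tau\le q(\tau)$. Moreover $\int_0^\tau W(s)\,ds/s\le8W(\tau)$, while $\Gamma(\tau)\ge W(\tau)\int_\tau^\infty(\tau/s)^3\,ds/s=W(\tau)/3$. So this range contributes at most $24q(\tau)\Gamma(\tau)$. Hence $D(x)\le25\int q\,\Gamma\,d\nu$, and the lemma follows from \eqref{eq:dec} and $\theta\ge5/6$.
\end{proof}

\begin{lemma}[A step versus the flow]\label{lem:step}
For $\eta\ge0$, the distance $e_\eta\coloneqq\|x-\eta\grad f(x)-x(1+\eta)\|$ satisfies
\[
e_\eta^2\le\min(1,\eta)\,\eta^2\,\nu[1,1+\eta].
\]
If $\eta$ has the distribution \eqref{eq:law}, then $\E e_\eta^\theta\le C\delta^{1/4}D(x)$.
\end{lemma}

\begin{proof}
Let $y=x-x(1+\eta)$ and $I=\int_1^{1+\eta}M\,d\tau=f(x)-f(x(1+\eta))$. Convexity gives $g(1)^\tp y\ge I$, and Cauchy--Schwarz gives $\|y\|^2\le\eta I$. Therefore
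\[
e_\eta^2=\eta^2M(1)-2\eta g(1)^\tp y+\|y\|^2\le\eta^2M(1)-\eta I\le\eta^2\nu[1,1+\eta].
\]
Also $\|\dot g\|^2\le g^\tp Hg$, so $\|g(\tau)-g(1)\|^2\le\eta\,\nu[1,1+\eta]$ on $[1,1+\eta]$. Integrating gives $e_\eta^2\le\eta^3\nu[1,1+\eta]$, which completes the first claim.

For $s\in[u/2,u]$ and $\tau\in[u,2u]$ we have $\varphi_s(\tau)^2\ge s^2/4$, and hence $\nu[u,2u]^{\theta/2}\le2(Z_s/s)^\theta$. Average over $s$ with respect to $ds/s$ and sum over the powers of two $u\in[1,1+\eta]$. This gives
\[
\nu[1,1+\eta]^{\theta/2}\le3\int_{1/2}^{1+\eta}(Z_s/s)^\theta\ds.
\]
It remains to show that, for $s\ge1/2$,
\begin{equation}\label{eq:cost}
\E\bigl[\min(1,\eta)^{\theta/2}(\eta/s)^\theta;\ \eta\ge s-1\bigr]\le C\delta^{1/4}\omega(s)q(s).
\end{equation}
For $v\ge u\ge1$, \eqref{eq:law} gives $\Prob(\eta>v)\le(v/u)^{\delta-1}\Prob(\eta>u)$. As $\delta\le(1-\theta)/2$, it follows that $\E[\eta^\theta;\eta\ge u]\le Cu^\theta\Prob(\eta>u)$. If $s\ge2$, the left side of \eqref{eq:cost} is thus at most
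\[
C\Prob(\eta>s-1)\le4C\Prob(\eta>s)\le4C\delta\omega(s)q(s),
\]
by \eqref{eq:gain}. If $1/2\le s\le2$, it is at most $2\delta^{3\theta/2}+C\delta^2\le C\delta^{5/4}$, while $\omega(s)q(s)\ge\delta/18$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
$D(x)\ge cq(\kappa)V(x)$ and $c\kappa^{-3}\|x-x^*\|^\theta\le V(x)\le C\|x-x^*\|^\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:nu}, $M(\tau)\le M(\kappa)e^{-2(\tau-\kappa)/\kappa}$ for $\tau\ge\kappa$. Hence
\[
\int_\kappa^\infty\tau^3d\nu=\kappa^3M(\kappa)+3\int_\kappa^\infty\tau^2M\,d\tau\le C\kappa^3M(\kappa),\qquad
\int_0^\kappa\tau^3d\nu\ge\tfrac12\kappa^3M(\kappa).
\]
So $Z_s^2\le s^{-1}\int_0^\infty\tau^3d\nu\le C(\kappa/s)Z_\kappa^2$. Together with \eqref{eq:mono}, this gives
\[
\int_\kappa^\infty\omega(s)Z_s^\theta\ds\le C\omega(\kappa)Z_\kappa^\theta,\qquad
\omega(\kappa)Z_\kappa^\theta\le C\int_{\kappa/2}^\kappa\omega(s)Z_s^\theta\ds.
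\]
A fixed fraction of $V(x)$ therefore comes from $s\le\kappa$, where $q(s)\ge q(\kappa)$. This is the first claim. Next, \eqref{eq:nu} and strong convexity give
\[
Z_\kappa^2\ge\frac1\kappa\int_0^1\tau^3d\nu\ge\frac{\|\grad f(x)\|^2}{2\kappa^2}\ge\frac{\|x-x^*\|^2}{2\kappa^4}.
\]
Since $V(x)\ge c\omega(\kappa)Z_\kappa^\theta$ and $\omega(\kappa)\ge c/\kappa$, we get the lower bound on $V$. The upper bound is Lemma~\ref{lem:lip} with $x'=x^*$.
\end{proof}

\begin{theorem}[Accelerated convergence of Algorithm~\ref{alg:iid}]\label{thm:upper}
Let $\gamma\in(0,1/2)$ and $\theta\in(0,1)$. There are $\delta,c,C>0$, depending only on $\gamma$ and $\theta$, such that for all $0<\mu\le L$ and $f\in\F_{\mu,L}$, Algorithm~\ref{alg:iid} satisfies
\[
\E\|x_k-x^*\|^\theta\le C\kappa^3\exp\Bigl(-\frac{ck}\kappa\,e^{\delta(\log\kappa)^\gamma}\Bigr)\|x_0-x^*\|^\theta.
\]
In particular, for $\varepsilon,\alpha\in(0,1)$, it achieves $\|x_k-x^*\|\le\varepsilon\|x_0-x^*\|$ with probability at least $1-\alpha$ after $O\bigl(\kappa e^{-\delta(\log\kappa)^\gamma}\log\frac{2\kappa}{\alpha\varepsilon}\bigr)$ gradient evaluations.
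\end{theorem}

\begin{proof}
Rescale so that $L=1$. By Jensen's inequality it is enough to treat $\theta$ close to one, so let $\theta\ge5/6$ and $\theta>2\gamma$. Suppose first that $f$ is $C^\infty$. Lemmas~\ref{lem:lip}--\ref{lem:step} give
\[
\E V(x-\eta\grad f(x))\le\E V(x(1+\eta))+C\,\E e_\eta^\theta\le V(x)-\Bigl(\frac1{480}-C\delta^{1/4}\Bigr)D(x).
\]
Fix $\delta\le(1-\theta)/2$ so small that the bracket is at least $1/960$. By Lemma~\ref{lem:comp}, $\E V(x_k)\le e^{-cq(\kappa)k}V(x_0)$. The stated bound follows from \eqref{eq:gain} and the two-sided estimate of $V$.

For general $f$, mollification gives $C^\infty$ functions in $\F_{\mu,L}$ whose gradients converge uniformly to $\grad f$. Their minimizers converge to $x^*$, and for each realization of the learning rates their $k$th iterates converge to $x_k$. Fatou's lemma transfers the bound to $f$. The last assertion is Markov's inequality.
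\end{proof}

A fractional moment cannot be avoided here. If \eqref{eq:rate} holds with $\theta=1$, $r>0$, and $L=1$, then $f(x)=x^2/2$ forces $\E\eta\le2$, and $f(x)=x^2/(2\kappa)$ forces $e^{-r}\ge1-2/\kappa$.

\section{Optimality}\label{sec:lower}

\begin{theorem}[Limit of i.i.d.\ acceleration]\label{thm:lower}
Let $\theta\in(0,1)$ and $\varepsilon\in(0,1/2)$. For all $\kappa\ge\kappa_0(\theta,\varepsilon)$,
\[
r_\theta(\kappa)\le\kappa^{-1}\exp\bigl((\log\kappa)^{1/2+\varepsilon}\bigr).
\]
\end{theorem}

The mechanism is the following. On a one-sided wall $z_+^2/(2s)$, a learning rate $Ks$ throws the iterate out onto the flat side, to about $K$ times its previous depth. There it can be made to meet $J$ new orthogonal walls with different curvatures. Splitting the displacement among them costs a factor of only $\sqrt J$ in depth, but offers $J$ chances of being thrown out again. If long steps are too frequent, the displacement grows.

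Set $L=1$, $\mu=1/\kappa$, and $J=\log\kappa$. Suppose, for a contradiction, that some distribution has a rate $r>\kappa^{-1}\exp(J^{1/2+\varepsilon})$. Throughout this section $J$ is large, and $c,C$ and implied constants depend only on $\theta$ and $\varepsilon$. Put
\[
K\coloneqq J^{1/2+\varepsilon/4},\qquad w\coloneqq\frac1{8\sqrt J},\qquad Q\coloneqq\Bigl\lceil\frac8{\varepsilon\theta}\Bigr\rceil.
\]

\subsection{Choice of scales}

\begin{lemma}[What quadratics force]\label{lem:quad}
We have $\kappa q(\kappa)\ge\frac12\exp(J^{1/2+\varepsilon})$, and
\begin{equation}\label{eq:decay}
q(as)\le4a^{-\theta}q(s)\qquad\text{for }1\le s\le\kappa,\ a\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:rate} to $f(x)=x^2/(2s)$ and let $k\to\infty$. Since $|1-u|^\theta\ge(1-u)_++\frac12u^\theta\mathbf 1_{u>2}$ for $u\ge0$, we obtain
\[
e^{-r}\ge\E|1-\eta/s|^\theta\ge1-q(s)+\tfrac12\E[(\eta/s)^\theta;\eta>2s].
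\]
Taking $s=\kappa$ gives $q(\kappa)\ge1-e^{-r}$, and the first claim follows. We also get $\E[(\eta/s)^\theta;\eta>2s]\le2q(s)$. Hence
\[
q(as)\le a^{-1}\E[\eta/s;\eta\le2s]+a^{-\theta}\E[(\eta/s)^\theta;\eta>2s]\le4a^{-\theta}q(s).\qedhere
\]
\end{proof}

For $j\in\mathbb Z$ let $\pi_j=\Prob(2^j\le\eta<2^{j+1})$ and $c_j=\pi_j/q(2^j)\in[0,1]$. Call $j$ \emph{regular} if
\[
J^2\le2^j\le\kappa/J^2,\qquad c_j\ge J^{-1/2+\varepsilon/2},\qquad c_i\le2^{\theta|i-j|/2}c_j\quad\text{for all }i\in\mathbb Z.
\]

\begin{lemma}\label{lem:regular}
The sum of $c_j$ over the regular $j$ is at least $cJ^{1/2+\varepsilon}$.
\end{lemma}

\begin{proof}
Let $\bar c_i=\max_jc_j2^{-\theta|i-j|/2}$, attained at $j(i)$. By the triangle inequality, $j(i)$ satisfies the third condition of regularity. Write $m(s)=sq(s)$. For $0\le i\le\log_2\kappa$, \eqref{eq:decay} gives
\[
\log\frac{m(2^{i+1})}{m(2^i)}\le\frac{\Prob(\eta\ge2^i)}{q(2^i)}\le4\sum_{j\ge i}c_j2^{-\theta(j-i)}\le C\bar c_i.
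\]
Since $m(1)\le1$, Lemma~\ref{lem:quad} shows that these $\bar c_i$ sum to at least $cJ^{1/2+\varepsilon}$.

Those with $\bar c_i<J^{-1/2+\varepsilon/2}$ contribute $O(J^{1/2+\varepsilon/2})$. For the others, $j(i)$ satisfies the second condition and $|j(i)-i|=O(\log J)$. So the first condition fails for only $O(\log J)$ of them, each contributing at most one. Finally, the $i$ with $j(i)=j$ contribute at most $Cc_j$ in total.
\end{proof}

For regular $j$ put $s_j=2^j/K\in[J,\kappa]$ and $h_j=\pi_j/q(s_j)$. Monotonicity of $sq(s)$ and \eqref{eq:decay} give
\[
c_j/K\le h_j\le4K^{-\theta}.
\]
Let $n_0\ge8$ be a large integer constant and $h>0$ a small constant, both fixed in the proof of Lemma~\ref{lem:fire}. In some residue class modulo $n_0$, the $h_j$ sum to at least $cJ^{3\varepsilon/4}/n_0$, while each is $o(1)$. Within this class we can therefore choose disjoint sets of regular indices $B_1,\dots,B_Q$ such that
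\[
h\le\sum_{j\in B_n}h_j\le2h\quad(n<Q),
\]
and $B_Q$ consists of one index, larger than all the others. Let $B$ be their union. Then $|B|\le2J$ and $\sum_{j\in B}h_j\le2Qh$.

\subsection{Long steps}

For $l\in B$ define
\[
\rho_l(t)\coloneqq\prod_{u<t}(1-\eta_u/s_l)_+,\qquad R_l(t)\coloneqq\rho_l(t)\,\eta_t/s_l.
\]
For gradient descent on $z_+^2/(2s_l)$ started from $z=1$, these are the depth before step $t$ and the length of that step. We say that $j\in B$ \emph{fires at time $t$} if
\begin{enumerate}[\upshape (F1)]
\item $\eta_0+\dots+\eta_{t-1}\le s_j/4$ and $Ks_j\le\eta_t<2Ks_j$;
\item $R_l(u)<K/100$ for all $l\in B$ and $u\le t$ with $(l,u)\ne(j,t)$;
\item $\sum_{l\in B}\sum_{u\le t}R_l(u)\le J/Q$.
\end{enumerate}
This event depends only on $\eta_0,\dots,\eta_t$. It implies $R_j(t)\ge3K/4$, so by (F2) the events for different pairs $(j,t)$ are disjoint.

\begin{lemma}\label{lem:fire}
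Each $j\in B$ fires with probability at least $h_j/64$.
\end{lemma}

\begin{proof}
Write $q_l=q(s_l)$, so that $\E\rho_l(t)=(1-q_l)^t$. The inequalities of Markov and Jensen give
\begin{equation}\label{eq:occ}
\sum_{t\ge0}\Prob(\rho_l(t)\ge a)\le\frac{2+\log(1/a)}{q_l}\quad(0<a\le1),\qquad
\sum_{t\ge0}\E\rho_l(t)^\theta\le\frac1{\theta q_l}.
\end{equation}
Let $G$ be the event that all the $R_l(u)$, for $l\in B$ and $u\ge0$, are less than $K/100$ and have sum at most $J/(2Q)$. We claim that $\Prob(G)\ge3/4$.

If $R_l(u)\ge K/100$ and $2^i\le\eta_u<2^{i+1}$, then $i\ge l-7$ and $\rho_l(u)\ge2^{l-i-1}/100$. Regularity and \eqref{eq:decay} give $\pi_i\le4\cdot2^{-\theta(i-l)/2}\pi_l$ for $i\ge l$. Regularity and the monotonicity of $sq(s)$ give $\pi_i\le C\pi_l$ for $l-7\le i<l$. As $\eta_u$ is independent of $\rho_l(u)$, \eqref{eq:occ} yields
\[
\Prob\bigl(R_l(u)\ge K/100\text{ for some }u\bigr)\le\frac C{q_l}\sum_{i\ge l-7}(1+|i-l|)\pi_i\le Ch_l.
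\]
We choose $h\le1$ so that these probabilities sum to at most $1/8$. Next, by \eqref{eq:decay}, the conditional mean of $\min(R_l(u),K)$ given $\rho_l(u)>0$ is $Kq(2^l/\rho_l(u))\le4K\rho_l(u)^\theta q(2^l)$. Therefore
\[
\E\sum_{l\in B}\sum_{u\ge0}\min(R_l(u),K)\le\frac{4K}\theta\sum_{l\in B}\frac{h_l}{c_l}\le CJ^{1-\varepsilon/4}.
\]
Markov's inequality now proves the claim.

Fix $j$. Let $E_t$ be the event that $\sum_{u<t}\eta_u\le s_j/4$, that the conditions defining $G$ hold for the times $u<t$, and that $\rho_l(t)<4^{l-j}$ for all $l\in B$ with $l<j$. For $t\le1/(16q_j)$ the first condition fails with probability at most $4tq_j\le1/4$, by Markov's inequality for $\sum_{u<t}\min(\eta_u,s_j)$. Using \eqref{eq:occ} and $1/q_l\le4\cdot2^{-\theta(j-l)}/q_j$, we get
\[
\sum_{t\ge0}\Prob(E_t)\ge\frac1{32q_j}-\sum_{l\in B,\ l<j}\frac{8(1+j-l)2^{-\theta(j-l)}}{q_j}\ge\frac1{64q_j},
\]
provided $n_0$ is large enough.

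Suppose that $E_t$ holds and $2^j\le\eta_t<2^{j+1}$. Then $R_l(t)\le2K\,2^{-|l-j|}$ for every $l\in B$. These numbers sum to at most $6K\le J/(2Q)$, and those with $l\ne j$ are at most $K/128$. So $j$ fires at time $t$. Since $\eta_t$ is independent of $E_t$, the probability of firing is at least $\pi_j/(64q_j)$.
\end{proof}

\subsection{A regularized squared hinge loss}

Extend $B_n$ periodically in $n$ with period $Q$, and fix an integer $N\ge1$. Take a rooted tree of depth $NQ$ in which each vertex of depth $n-1$ has one child for each label $j\in B_n$. Let $o$ be the root, $|v|$ the depth of $v$, and $s(v)=s_j$ if $v$ has label $j$.

The adjacency matrix $A$ is the sum of the parent-to-child matrix and its transpose, so $\|A\|\le2\sqrt{2J}$. The eigenvalues of $I-wA$ thus lie in $[\frac12,\frac32]$. Choose vectors $a_v$ with Gram matrix $I-wA$. For thresholds $b_n>0$ to be specified, let
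\begin{equation}\label{eq:hard}
f(x)\coloneqq\frac\mu2\|x\|^2+\sum_{v\ne o}\frac{(z_v)_+^2}{2s(v)},\qquad z_v\coloneqq a_v^\tp x-wb_{|v|-1}.
\end{equation}
Since $s(v)\ge J$, we have $f\in\F_{\mu,1}$. The minimizer is $x^*=0$.

Write $x=-\sum_v\xi_va_v$. In these coordinates,
\[
z_v=w\bigl(\xi_{\operatorname{parent}(v)}-b_{|v|-1}\bigr)-\xi_v+w\sum_{u\text{ child of }v}\xi_u.
\]
A gradient step multiplies every $\xi_v$ by $1-\eta\mu$ and adds the \emph{push} $\eta(z_v)_+/s(v)$ to each $\xi_v$ with $v\ne o$. We start at the unit vector $x_0=-a_o$.

Divide time into \emph{stages}, beginning with $T_0=0$ and $v_0=o$. Stage $n$ \emph{succeeds} if some $j\in B_n$ fires for the sequence $\eta_{T_{n-1}},\eta_{T_{n-1}+1},\dots$. In that case $T_n$ is the time just after the firing step, and $v_n$ is the child of $v_{n-1}$ with label $j$. By (F1), the learning rates of a successful stage sum to at most $3\kappa/J^2$. Stages $1,\dots,Q$ form the first \emph{round}, stages $Q+1,\dots,2Q$ the second, and so on.

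\begin{lemma}[Growth in one stage]\label{lem:tree}
Let $1\le n\le NQ$, $X_0=1$, and $b_0=1/2$. Suppose that $X_i\ge wKX_{i-1}/4$ for $1\le i<n$ and $b_i=wKX_{i-1}/8$ for $1\le i\le n$. If stages $1,\dots,n$ succeed and $\xi_{v_i}(T_i)\in[X_i,2X_i]$ for $i<n$, then
\[
wKX_{n-1}/4\le\xi_{v_n}(T_n)\le8wKX_{n-1},
\]
and the iterates up to time $T_n$ do not depend on the remaining positive thresholds.
\end{lemma}

\begin{proof}
We prove the following for all steps $k<T_n$, by induction on $k$.
\begin{enumerate}[\upshape (a)]
\item A vertex is pushed at step $k$ only if it is a child of some $v_i$ with $T_i\le k$.
\item The vertex $v_i$ is not pushed at step $k$ if $T_i\le k$.
\end{enumerate}
Assume both statements for all steps before $k$, where $k\le T_n$.

\emph{Pushes on a child.} Let $u$ be a child of $v_{i-1}$ with label $l$, where $i\le n$ and $T_{i-1}\le k$. Follow it from time $T_{i-1}$ to time $k$, stopping at $T_i$ if $u=v_i$. During this period its parent is not pushed and its children remain at zero. So $z_u$ starts from
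\[
Y\coloneqq w\bigl(\xi_{v_{i-1}}(T_{i-1})-b_{i-1}\bigr)\in[wX_{i-1}/2,\,2wX_{i-1}]
\]
and evolves by
\begin{equation}\label{eq:rec}
z_u\leftarrow(1-\eta\mu)z_u-\eta\mu wb_{i-1}-(\eta/s_l)(z_u)_+.
\end{equation}
Hence $(z_u)_+$ is at most $Y$ times the product of the factors $(1-\eta/s_l)_+$ since $T_{i-1}$. This has three consequences.

First, each push on $u$ is at most $YR_l$, where $R_l$ is computed from the start of the stage in which the push occurs. Second, the pushes with $\eta\le s_l$ sum to at most $Y$, and there is at most one push with $\eta>s_l$. Third, no push occurs after the round containing stage $i$, since the last learning rate of a round exceeds every $s_l$.

The label $l$ does not fire in any other stage of this round, as the sets $B_1,\dots,B_Q$ are disjoint. So if $u\ne v_i$, or if $u=v_i$ has not yet fired, (F2) gives
\begin{equation}\label{eq:small}
\xi_u\le Y(1+K/100)\le wKX_{i-1}/25<b_i.
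\end{equation}
By (F3), all the pushes on all the children of $v_{i-1}$ before time $k$ sum to at most
\begin{equation}\label{eq:total}
YJ\le2wJX_{i-1}.
\end{equation}

\emph{Proof of {\upshape(a)} at a step $k<T_n$.} Let $v\ne o$ be a vertex excluded by (a). Then $v$ and its children are at zero. Its parent is either at zero or satisfies \eqref{eq:small}. So $z_v\le0$, for any positive values of the remaining thresholds.

\emph{Proof of {\upshape(b)} at a step $k<T_n$.} The root is never pushed, so let $i\ge1$ and $T_i\le k$. Let $\Pi$ be the product of the factors $1-\eta\mu$ from time $T_i$ to time $k$. Then
\[
\xi_{v_i}\ge\Pi X_i,\qquad w\xi_{v_{i-1}}\le2\Pi wX_{i-1}\le8\Pi X_i/K.
\]
The children of $v_i$ are pushed only within $Q$ stages of $T_i$, and over those stages the product of the factors $1-\eta\mu$ is at least $1/2$. By \eqref{eq:total}, their coordinates therefore sum to at most $4\Pi wJX_i$. Since $4w^2J=1/16$,
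\[
z_{v_i}\le\Pi X_i\Bigl(\frac8K-1+\frac1{16}\Bigr)<0.
\]
This completes the induction.

\emph{The firing step.} Take $u=v_n$, with label $j$. We have $wb_{n-1}\le Y$. By (F1) and \eqref{eq:rec}, $z_u$ decreases by at most $(s_j/4)(2\mu+1/s_j)Y\le Y/2$ before the firing step. The push at that step is thus between $KY/2$ and $2KY$, and the earlier pushes sum to at most $Y$. So $KY/2\le\xi_{v_n}(T_n)\le3KY$, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose $X_1,X_2,\dots$ in turn, and with them the thresholds. Let $S_n$ be the event that stages $1,\dots,n$ succeed and $\xi_{v_i}(T_i)\in[X_i,2X_i]$ for all $i\le n$. Given $S_{n-1}$, the learning rates from time $T_{n-1}$ on are i.i.d.\ with the original distribution. By Lemma~\ref{lem:fire}, stage $n$ then succeeds with probability at least $h/64$ if $Q\nmid n$. If $Q\mid n$, the probability is at least $J^{-1/2+\varepsilon/2}/(64K)\ge1/(64J)$.

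By Lemma~\ref{lem:tree}, one of the five choices $X_n=2^iwKX_{n-1}/4$, $i=0,\dots,4$, retains at least a fifth of this probability. Make that choice. Since $wK/4=J^{\varepsilon/4}/32$ and $\varepsilon\theta Q/4\ge2$,
\[
\Prob(S_{NQ})\,X_{NQ}^\theta\ge\Bigl[\Bigl(\frac h{320}\Bigr)^{Q-1}\frac1{320J}\Bigl(\frac{J^{\varepsilon/4}}{32}\Bigr)^{\theta Q}\Bigr]^N\ge2^N
\]
for all $J$ larger than a constant that does not depend on $N$.

As $\|x\|^2\ge\frac12\sum_v\xi_v^2$, the function \eqref{eq:hard} satisfies $\E\sup_k\|x_k\|^\theta\ge2^{N-1}$. But \eqref{eq:rate} gives
\[
\E\sup_k\|x_k\|^\theta\le\sum_{k\ge0}\E\|x_k\|^\theta\le\frac{C_0}{1-e^{-r}},
\]
where $C_0$, the constant in \eqref{eq:rate}, does not depend on $N$. Letting $N\to\infty$ gives a contradiction.
\end{proof}

\begin{corollary}[Optimal rate of i.i.d.\ learning rates]
Formula \eqref{eq:main} holds for every fixed $\theta\in(0,1)$.
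\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and \ref{thm:lower}, every limit point of $\log\log(\kappa r_\theta(\kappa))/\log\log\kappa$ lies between $\gamma$ and $1/2+\varepsilon$. Let $\gamma\to1/2$ and $\varepsilon\to0$.
\end{proof}

\section{Conclusion}

Randomness lets a one-step method do two things that continuous homogeneous deterministic ones cannot: converge on all smooth strongly convex functions without tuning, and improve on the rate $1/\kappa$ by an unbounded factor. For i.i.d.\ nonnegative learning rates and fixed fractional moments, that factor is $\exp((\log\kappa)^{1/2+o(1)})$. The exponent has the same origin in both proofs, namely that a displacement can be shared among $\log\kappa$ orthogonal time scales at a cost of $\sqrt{\log\kappa}$.

The acceleration is asymptotic. Our constant $\delta$ is small, and we claim no practical advantage for Algorithm~\ref{alg:iid}. Several questions remain open: whether a one-step method can accelerate without knowing $L$, whether random learning rates that also consult a Steffensen probe can gain a power of $\kappa$, and whether i.i.d.\ learning rates can do so in the weaker almost sure sense.

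\begin{thebibliography}{99}
\bibitem{Akaike} H.~Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
\bibitem{APrandom} J.~M. Altschuler and P.~A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
\bibitem{APsilver} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72(2), 2025.
\bibitem{AS} Y.~Arjevani and O.~Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In \emph{Proc. ICML}, 2016.
\bibitem{Armijo} L.~Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. \emph{Pacific J. Math.}, 16:1--3, 1966.
\bibitem{Forsythe} G.~E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. \emph{Numer. Math.}, 11:57--76, 1968.
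\bibitem{GSW} B.~Grimmer, K.~Shu, and A.~L. Wang. Accelerated gradient descent via long steps. arXiv:2309.09961, 2023.
\bibitem{JH} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem{Kalousek} Z.~Kalousek. Steepest descent method with random step lengths. \emph{Found. Comput. Math.}, 17:359--422, 2017.
\bibitem{MM} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. In \emph{Proc. ICML}, 2020.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{PZ} L.~Pronzato and A.~Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.}, 50:597--617, 2011.
\bibitem{Steff} J.~F. Steffensen. Remarks on iteration. \emph{Skand. Aktuarietidskr.}, 16:64--72, 1933.
\bibitem{Was} G.~W. Wasilkowski. Can any stationary iteration using linear information be globally convergent? \emph{J. ACM}, 27:263--269, 1980.
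\bibitem{ZLL} M.~Zhao, Z.~Lai, and L.-H. Lim. Stochastic Steffensen method. arXiv:2211.15310, 2022.
\bibitem{Adaptive} Adaptive gradient descent breaks the silver rate. Preprint, arXiv:2612.38130.
\bibitem{Random} On randomization in smooth convex optimization and beating the silver exponent. Preprint, arXiv:2612.42935.
\end{thebibliography}

\end{document}
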